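\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
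\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Gradient Descent for a Deep Network with Skip-connections\\ up to the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep network with skip-connections of E, Ma, Wang and Wu is studied at fixed width when the weights between consecutive layers are initialized at a scale $\gamma>0$ instead of zero. For analytic periodic activations such as the sine, with random biases, the infinite-depth kernel is determined for every $\gamma$. Below an explicit threshold $\gamma_c$, its reproducing kernel Hilbert space (RKHS) is a Sobolev space. The order is given by a Kesten exponent and takes every admissible value as $\gamma$ varies. At $\gamma_c$ the kernel has a logarithmic modulus of continuity, and above $\gamma_c$ it jumps on the diagonal. It is also proved that for $\gamma\le\gamma_c$, gradient flow on all the parameters converges exponentially fast and follows the kernel dynamics for all time. Consequently, in fixed dimension and with noisy labels, a sufficiently deep network trained to zero error is inconsistent for $0<\gamma<\gamma_c$ and consistent for $\gamma=\gamma_c$.
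\end{abstract}

\section{Introduction}

We study two questions about the gradient descent (GD) algorithm for the deep, narrow network with skip-connections introduced in \cite{emww}:
\begin{enumerate}
\item In which function space does GD work if consecutive layers are already coupled at initialization?
\item Can this coupling take the place of early stopping, so that the network generalizes after fitting noisy labels exactly?
\end{enumerate}
Both answers depend on the random factor $M$ by which one layer stretches a vector. If $\EE\ln M<0$, the function space is the Sobolev space $H^{(d-1+\kappa)/2}(\SS^{d-1})$, where $\kappa>0$ solves $\EE M^\kappa=1$. This holds although every network of finite depth is analytic in its input. In this range the answer to the second question is no. At the edge of chaos, $\EE\ln M=0$, the answer is yes.

The kernels of infinitely wide networks of fixed depth are well understood. When their RKHS is a Sobolev space, the order is set by the singularity of the activation \cite{bietti,holz}. At fixed width, the large-depth analyses of training in \cite{emww,chizat} assume that each layer has a vanishing effect on the hidden state. Layers with an effect of order one undergo a transition from order to chaos \cite{poole}, whose location at finite width is studied in \cite{caesar}. Closest to our first question is \cite{bauer}. Using dynamical mean-field theory for large recurrent networks, it finds that chaos makes the kernel rough and acts as a regularizer. Power laws governed by moments of the stretching factor are also known for stochastic flows \cite{bs} and randomly driven oscillators \cite{kn}. To our knowledge, these works identify no RKHS at finite width and give no training guarantee with layers coupled at order one.

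Regarding the second question, interpolation with a Sobolev kernel is inconsistent in fixed dimension \cite{rz,buchholz,haas}. Haas et al.\ \cite{haas} restore consistency for infinitely wide networks by adding to the activation an oscillation that changes with the sample size. Spectra of the form $j^{-1}\ln^{-a}j$, $a>1$, are benign for independent sub-Gaussian features \cite{bllt}. They were proposed for kernels in \cite{mallinar}, and their kernel matrices are estimated in \cite{barzilai}. We show that a network of fixed width with a fixed activation produces such a logarithmic tail by itself.

\subsection{The motivation}

In the model of \cite{emww}, layer $l+1$ receives $\bx+C^{(l)}\bg^{(l)}$, where $\bx$ is the input and $\bg^{(l)}$ is the output of layer $l$. The prediction is a sum of contributions from all the layers. The matrices $C^{(l)}$ start at zero, or at size $O(1/L)$, where $L$ is the depth. The layers are then essentially independent, and \cite{emww} shows that GD behaves like a shallow random feature model.

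The architecture remains meaningful when $C^{(l)}$ is of order one. Since the input is injected at every layer, the hidden states form a Markov chain that never forgets $\bx$. Since every layer contributes to the output, the kernel is an ergodic average along this chain. It therefore has a deterministic limit even with one neuron per layer. This average includes the rare runs of layers that amplify a tiny difference between two inputs to order one. We will see that these runs determine the function space.

\subsection{Our contribution}

\begin{itemize}
\item We determine the regularity of the limiting kernel for every scale $\gamma>0$ of $C^{(l)}$ (Theorem~\ref{thm:kernel}). Each Sobolev space $H^s(\SS^{d-1})$ with $s>(d-1)/2$ is the RKHS for exactly one $\gamma$.
\item We prove that GD on all the parameters converges to a global minimum and follows the kernel dynamics, up to and including the critical scale (Theorem~\ref{thm:opt}).
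\item We deduce that the critical scale is the exact threshold for consistency of the interpolating solution (Theorem~\ref{thm:gen}).
\end{itemize}

There are two main technical ingredients. The first represents the spectral measure of the kernel exactly, as the law of the sum of a Markov chain of frequencies. This is a finite-width counterpart of the link between compositional kernels and branching processes \cite{liang}. The tail of the sum resembles those in \cite{kesten,kks}, and we estimate it by drift arguments in the style of \cite{lamperti}. The second ingredient replaces the backward stability estimate of \cite{emww}, since products of layer Jacobians can now grow exponentially in mean square. We control instead the whole set of hidden states that small changes of the parameters can reach.

\section{Preliminaries}

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The dimension $d\ge2$, the number $m\geq 1$ of neurons per layer, the activation, the scale $\gamma>0$ and the data distribution are fixed. The constants $c,\Lambda>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on these and on the order of a moment. They never depend on $n$ or $L$.

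\subsection{Problem setup}

The inputs $\bx_1,\dots,\bx_n$ are drawn independently from a distribution $\rho$ on $\SS^{d-1}$ whose density is bounded above and away from zero. The labels are $y_i=f^*(\bx_i)+\varepsilon_i$, with $f^*$ measurable and $|y_i|\le1$. The noise variables are i.i.d., centered, independent of the inputs, and of positive variance. The empirical and population risks are
\[
\hR(f)=\frac1{2n}\sum_{i=1}^n(f(\bx_i)-y_i)^2,\qquad \cR(f)=\frac12\|f-f^*\|_{L^2(\rho)}^2 .
\]

\subsubsection*{The network}
Starting from $\bz^{(1)}=\bx$, let
\begin{equation}\label{eq:net}
\bg^{(l)}=\sigma(B^{(l)}\bz^{(l)}+\bb^{(l)}),\qquad
\bz^{(l+1)}=\bx+C^{(l)}\bg^{(l)},\qquad
f(\bx;\Theta)=\sum_{l=1}^L\ba^{(l)}\cdot\bg^{(l)} .
\end{equation}
Here $B^{(l)}\in\RR^{m\times d}$, $C^{(l)}\in\RR^{d\times m}$ and $\ba^{(l)},\bb^{(l)}\in\RR^m$. This is the architecture of \cite{emww} with one change. There the place of $\bb^{(l)}$ is taken by a vector $\bm r^{(l)}$, initialized at zero, times the partial sum of the output. We use an ordinary bias.

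\begin{assumption}
The activation $\sigma$ is real analytic and $2\pi$-periodic, has mean zero and mean square $\bar k>0$, and satisfies $|\sigma|,|\sigma'|,|\sigma''|\le1$.
\end{assumption}

\subsubsection*{Gradient descent and initialization}
We consider GD in continuous time, $d\Theta_t/dt=-\nabla_\Theta\hR$. The entries of $\Theta_0$ are independent, with
\begin{equation}\label{eq:init}
\ba^{(l)}=0,\qquad B^{(l)}_{ij}\sim\cN(0,1),\qquad b^{(l)}_j\sim\mathrm{Unif}[0,2\pi],\qquad C^{(l)}_{ij}\sim\cN(0,\gamma^2/m).
\end{equation}
In the \emph{full model} all the parameters are trained. In the \emph{reference model} only the $\ba^{(l)}$ are trained. We write
\[
\Phi(\bx;\Theta)=(mL)^{-1/2}\big(\bg^{(l)}(\bx;\Theta)\big)_{l\le L},\qquad
k_L(\bx,\bx')=\Phi(\bx;\Theta_0)\cdot\Phi(\bx';\Theta_0).
\]
Note that $\|\Phi\|\le1$.

\subsection{The critical scale}

Let $(B,\bb,C)$ be one layer drawn from \eqref{eq:init}, and let $J=C\diag(\sigma'(\bb))B$. For a unit vector $\be$, put
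\[
M=\|J^T\be\| .
\]
The law of $M$ does not depend on $\be$, and the direction of $J^T\be$ is uniform and independent of $M$. The variable $M$ is unbounded and has all positive moments. The zeros of $\sigma'$ have finite order, so $\PP(M\le s)\lesssim s^c$.

Write $M=\gamma M_1$, where the law of $M_1$ is free of $\gamma$, and define
\[
\gamma_c=\exp(-\EE\ln M_1).
\]
For $\gamma<\gamma_c$ there is a unique $\kappa>0$ with $\EE M^\kappa=1$. Indeed, $\kappa\mapsto(\EE M_1^\kappa)^{-1/\kappa}$ is a decreasing bijection from $(0,\infty)$ onto $(0,\gamma_c)$.

\begin{remark}
For $\sigma=\sin$ and $m=1$ we have $\gamma_c=2\exp(-\frac12\psi_0(d/2)-\frac12\psi_0(1))$, where $\psi_0$ is the digamma function. For $d=2$ this is about $3.56$. The mean-square criterion $\EE M^2=1$ gives $\gamma=1$ instead, which is merely the point where $\kappa=2$.
\end{remark}

\section{The main results}

\begin{theorem}[Kernel]\label{thm:kernel}
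There is a rotation invariant random variable $S\in\RR^d\cup\{\infty\}$ such that, for all $\bx,\bx'\in\SS^{d-1}$, $k_L(\bx,\bx')$ converges in mean square to
\begin{equation}\label{eq:k}
k(\bx,\bx')=\bar k\,\EE\cos\big(S\cdot(\bx-\bx')\big).
\end{equation}
When $S=\infty$, the cosine is read as $\one\{\bx=\bx'\}$. Let $\cH_k$ be the RKHS of $k$ on $\SS^{d-1}$, and let $T(R)=\PP(\|S\|>R)$.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma_c$, then $S$ is finite and has a density $\asymp\|\omega\|^{-d-\kappa}$ on $\{\|\omega\|\ge1\}$. Moreover, with equivalent norms,
\[
\cH_k=H^{(d-1+\kappa)/2}(\SS^{d-1}).
\]
\item[(ii)] If $\gamma=\gamma_c$, then $S$ is finite and $T(R)\sim c_*/\ln R$ for some $c_*\in(0,\infty)$. Moreover,
\[
\bar k-k(\bx,\bx')\sim\frac{\bar k\,c_*}{\ln(1/\|\bx-\bx'\|)}\qquad\text{as }\bx'\to\bx .
\]
\item[(iii)] If $\gamma>\gamma_c$, then $0<\PP(S=\infty)<1$. Thus $k$ is a continuous kernel plus a positive multiple of $\one\{\bx=\bx'\}$.
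\end{enumerate}
In all cases $k$ is strictly positive definite and $\cH_k$ is dense in $L^2(\rho)$.
\end{theorem}

For $\sigma=\sin$, the uncoupled initialization $\gamma=0$ gives the Gaussian kernel. By (i), any positive coupling destroys its analyticity. The choice $\kappa=1$ gives $H^{d/2}(\SS^{d-1})$, the RKHS of the Laplace kernel.

Let $K=(k(\bx_i,\bx_j)/n)_{i,j}$, $\lambda_n=\lambda_{\min}(K)$ and $q_n=\min_{i\ne j}\|\bx_i-\bx_j\|$. The kernel dynamics is
\[
\hat f_s=\frac1n\sum_{i=1}^n\hat w_i(s)k(\cdot,\bx_i),\qquad \frac{d\hat\bw}{ds}=\by-K\hat\bw,\qquad\hat\bw(0)=0.
\]
Its limit $\hat f_\infty$ is the interpolant of minimum norm in $\cH_k$. With a constant $c\in(0,1/2]$ given by Proposition~\ref{pro:stab}, set
\[
\alpha_L=\begin{cases}
L^{-c}&\text{for the full model with }\gamma<\gamma_c,\\
1/\ln L&\text{for the full model with }\gamma=\gamma_c,\\
L^{-1/2}&\text{for the reference model with any }\gamma>0.
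\end{cases}
\]

\begin{theorem}[Optimization]\label{thm:opt}
Consider any of these three cases, and fix a training set with distinct inputs. Let $L>8\lambda_n^{-3}$ and $0<\beta\le\lambda_n/6$. With probability at least $1-\Lambda\beta^{-2}(\alpha_L+L^{-1}q_n^{-2})$ over the initialization, $\Theta_t$ converges to a limit $\Theta_\infty$, and for all $t\in[0,\infty]$,
\[
\hR(\Theta_t)\le e^{-mL\lambda_nt}\,\hR(\Theta_0),\qquad
\|f(\cdot;\Theta_t)-\hat f_{mLt}\|_{L^2(\rho)}\le\frac{12\beta}{\lambda_n^2}.
\]
\end{theorem}

\begin{theorem}[Generalization]\label{thm:gen}
There are constants $c,\Lambda$ such that the following holds as $n\to\infty$. In each case $\Theta_\infty$ exists and has zero training error with probability tending to one.
\begin{enumerate}
\item[(i)] For either model, if $\gamma<\gamma_c$ and $L\ge n^\Lambda$, then $\liminf\PP(\cR(\Theta_\infty)\ge c)\ge c$.
\item[(ii)] For the full model, if $\gamma=\gamma_c$ and $\ln L\ge n^5$, then $\cR(\Theta_\infty)\to0$ in probability.
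\item[(iii)] For the reference model, if $\gamma\ge\gamma_c$ and $L\ge n^\Lambda$, then $\cR(\Theta_\infty)\to0$ in probability.
\end{enumerate}
\end{theorem}

Only the depth changes with $n$, and no smoothness of $f^*$ is assumed.

\section{The kernel at initialization}\label{sec:kernel}

This section proves Theorem~\ref{thm:kernel}.

\subsection{A Markov chain of frequencies}

For $u\in\RR$ and $j\in\mathbb Z$, let $p_u(j)$ be the squared modulus of the $j$-th Fourier coefficient of $e^{iu\sigma}$. By Parseval's identity, $p_u$ is a probability distribution, and for uniform $\theta$,
\begin{equation}\label{eq:parseval}
\EE\, e^{iu(\sigma(\theta+s)-\sigma(\theta))}=\sum_jp_u(j)e^{ijs}.
\end{equation}
We define a Markov chain $(\xi_t)_{t\ge1}$ on $\RR^d$, with transition kernel $Q$. Given $\xi_t$, draw fresh $B$ and $C$ from \eqref{eq:init}, and set
\[
\bm u=C^T\xi_t,\qquad \nu_j\sim p_{u_j}\ \text{independently for }j\le m,\qquad \xi_{t+1}=B^T\nu .
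\]
The initial state is $\xi_1=|N|\zeta_1$, where $\PP(N=j)=|\hat\sigma(j)|^2/\bar k$ and $\zeta_1$ is an independent standard Gaussian vector. The origin is absorbing. Put $S=\sum_t\xi_t$ if the chain is absorbed, and $S=\infty$ otherwise. We will use three properties.
\begin{enumerate}
\item[(P1)] We can write $\xi_t=N_t\zeta_t$, where $N_t\in\{0\}\cup[1,\infty)$ and $\zeta_t$ is standard Gaussian, independent of $N_t$ and of the past. The directions of the $\zeta_t$ are i.i.d.\ uniform and independent of the sequence $(N_t,\|\zeta_t\|)_t$.
\item[(P2)] $Q(\xi,\{0\})$ is bounded away from zero on bounded sets.
\item[(P3)] If $0<\|\xi\|\le\|\xi'\|$, then $Q(\xi,\cdot)\le(\|\xi'\|/\|\xi\|)^mQ(\xi',\cdot)$.
\end{enumerate}
For (P1), take $N_{t+1}=\|\nu\|$ and note that the law of $\bm u$ depends only on $\|\xi_t\|$. For (P2), note that $p_u(0)\ge1/4$ when $|u|\le1$. For (P3), compare the two Gaussian densities of $\bm u$.

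Let $\Omega(s)=\EE\cos(se_1)$ with $\be$ uniform on $\SS^{d-1}$. Since $d\ge2$, we have the standard bounds
\begin{equation}\label{eq:omega}
1-\Omega(s)\le s^2/2,\qquad|\Omega(s)|\le1-c\min(1,s^2),\qquad|\Omega(s)|\lesssim s^{-(d-1)/2}.
\end{equation}

\begin{lemma}\label{lem:ergodic}
Define $k$ by \eqref{eq:k}. Then $\EE|k_L(\bx,\bx')-k(\bx,\bx')|^2$ is $O(L^{-1}\|\bx-\bx'\|^{-2})$ if $\bx\ne\bx'$, and $O(L^{-1})$ if $\bx=\bx'$.
\end{lemma}

\begin{proof}
Let $\delta=\bx-\bx'$, $\Delta_l=\bz^{(l)}(\bx)-\bz^{(l)}(\bx')$ and $G_l=\bg^{(l)}(\bx)\cdot\bg^{(l)}(\bx')/m$. Let $\cF_l$ be generated by the layers before $l$. The vector $B^{(l)}\bz^{(l)}(\bx')+\bb^{(l)}$ is uniform modulo $2\pi$, and independent of $(\cF_l,B^{(l)},C^{(l)})$. If $\delta=0$, the $G_l$ are therefore i.i.d.\ with mean $\bar k$, and we are done.

Let $\delta\ne0$. Parseval's identity and \eqref{eq:parseval} give
\[
\EE[G_l|\cF_l]=\bar k\,\EE_{\xi_1}e^{i\xi_1\cdot\Delta_l},\qquad
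\EE[e^{i\xi\cdot\Delta_{l+1}}|\cF_l]=e^{i\xi\cdot\delta}\int e^{i\xi'\cdot\Delta_l}Q(\xi,d\xi').
\]
By iteration,
\[
\EE[G_{l+j}|\cF_l]=\bar k\,\EE_{(\xi_t)}\exp\big(i\delta\cdot(\xi_1+\dots+\xi_j)+i\xi_{j+1}\cdot\Delta_l\big).
\]
Compare this with $k=\bar k\,\EE[e^{i\delta\cdot S};S\ne\infty]$. The integrands agree when $\xi_{j+1}=0$. On the complement we have $\|\xi_t\|\ge\|\zeta_t\|$ for $t\le j$, and we first integrate over the directions of $\xi_1,\dots,\xi_j$. By (P1) and \eqref{eq:omega}, the complement contributes to each expression at most
\[
\EE\prod_{t\le j}\big(1-c\min(1,\|\zeta_t\|^2\|\delta\|^2)\big)\le e^{-c'j\|\delta\|^2}.
\]
Since $G_l$ is bounded and $\cF_{l+1}$-measurable, $|\EE(G_l-k)(G_{l'}-k)|\lesssim e^{-c'|l-l'|\|\delta\|^2}$. Summing over $l$ and $l'$ proves the lemma.
\end{proof}

By (P2), the law of $S$ dominates a measure whose density is bounded away from zero on bounded sets, because $S=\xi_1$ when $\xi_2=0$. Hence $k$ is strictly positive definite. Also $\cH_k$ contains the real and imaginary parts of the Fourier transform of every bounded, compactly supported function. These are dense in $C(\SS^{d-1})$, which proves the last assertion of Theorem~\ref{thm:kernel}.

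\subsection{Drift estimates}

At high frequencies, one step of the chain is close to multiplication by $M$. The proof of the next lemma is in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
Condition on $\xi_t=\xi$, and let $Y=(1+\|\xi_{t+1}\|)/(1+\|\xi\|)$. Then $Y\to M$ in law as $\|\xi\|\to\infty$. There is $\eta>0$ such that, for each $p\ge-\eta$,
\[
\EE Y^p=\EE M^p+O\big((1+\|\xi\|)^{-\eta}\big),\qquad
\EE\ln Y=\EE\ln M+O\big((1+\|\xi\|)^{-\eta}\big).
\]
\end{lemma}

Write $I(\xi)=\one\{\xi\ne0\}$, and let $\EE_\xi$ refer to the chain started at $\xi$. It suffices to check drift conditions at infinity.

\begin{lemma}\label{lem:drift}
Let $V,W\ge0$ vanish at the origin, with $QV$ and $W$ bounded on bounded sets. Suppose that $QV\le V-W$ outside a bounded set. Then, for some $\Lambda$, the function $V+\Lambda I$ satisfies this inequality everywhere, and $\EE_\xi\sum_tW(\xi_t)\le V(\xi)+\Lambda I(\xi)$.
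\end{lemma}

\begin{proof}
We have $QI\le I$ everywhere. By (P2), $QI\le I-c$ at the nonzero points of the bounded set. This gives the first claim, and the second follows by telescoping.
\end{proof}

\subsection{Below the critical scale}

Let $\gamma<\gamma_c$ and $V_p(\xi)=(1+\|\xi\|)^pI(\xi)$. Fix $\kappa'\in(0,\kappa)$ with $\kappa-\kappa'<\eta$. Then $\EE M^{\kappa'}<1$, and Lemma~\ref{lem:step} shows that for large $\|\xi\|$,
\[
QV_{\kappa'}\le(1-c)V_{\kappa'},\qquad|QV_\kappa-V_\kappa|=o(V_{\kappa'}).
\]
For large $\Lambda$ we obtain:
\begin{enumerate}
\item[(a)] $\EE_\xi\sum_tV_{\kappa'}(\xi_t)\lesssim V_{\kappa'}(\xi)$. In particular the absorption time has finite mean, and $S$ is finite.
\item[(b)] $V_+=V_\kappa+V_{\kappa'}+\Lambda I$ satisfies $QV_+\le V_+$.
\item[(c)] $V_-=(V_\kappa-V_{\kappa'}-\Lambda)_+$ satisfies $QV_-\ge V_-$.
\end{enumerate}
Here (a) and (b) come from Lemma~\ref{lem:drift}. For (c), use Jensen's inequality for large $\|\xi\|$, and choose $\Lambda$ so that $V_-$ vanishes elsewhere.

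For $r>0$ define
\[
U(r)=\#\{t:r/2\le\|\xi_t\|<r\},\qquad\Sigma(r)=\sum_t\|\xi_t\|\one\{\|\xi_t\|<r\}.
\]

\begin{lemma}\label{lem:occ}
For each integer $p>\kappa$ and all $r>0$,
\[
\EE U(r)^p+\EE(\Sigma(r)/r)^p\lesssim r^{-\kappa},\qquad\sup_\xi\EE_\xi(\Sigma(r)/r)^p\lesssim1.
\]
\end{lemma}

\begin{proof}
By (a), $\EE_\xi U(r)\lesssim1$ whenever $r/2\le\|\xi\|<r$. By the strong Markov property, the number of visits after the first one has a geometric tail, uniformly in $r$. Thus $\EE U(r)^p\lesssim\PP(U(r)>0)$ for any initial law. For the law of $\xi_1$, (b) and the maximal inequality give $\PP(U(r)>0)\lesssim r^{-\kappa}$. Now apply Minkowski's inequality to $\Sigma(r)\le\sum_{j\ge0}2^{-j}r\,U(2^{-j}r)$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
If $R\ge1$ and $\cA\subset\{\|\omega\|\ge R\}$ is a Borel set, then $\PP(S\in\cA)\lesssim|\cA|R^{-d-\kappa}$.
\end{lemma}

\begin{proof}
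We decompose according to a largest term of $S$. For $t\ge1$ and $r\in2^{\mathbb Z}$, the events
\[
\cE_{t,r}=\{\|\xi_t\|\ge r,\ \|\xi_s\|<2r\text{ for all }s\}
\]
cover almost all paths. Condition on $N_t\neq0$ and $(\xi_s)_{s<t}$. The Gaussian density of $\xi_t$ is radially decreasing. On $\{\|\xi\|\ge r\}$ it is therefore at most a constant times $r^{-d}$ times the conditional probability that $r/2\le\|\xi_t\|<r$.

If $r\le\|\xi_t\|<2r$, then (P3) lets us replace $(\xi_s)_{s>t}$, at the cost of a factor $2^m$, by the future of an independent chain started at length $2r$. Denote the quantities of this chain by primes. After the replacement, the condition $S\in\cA$ confines $\xi_t$ to a translate of $\cA$. It also forces the lengths of the other terms to add up to at least $R-2r$. Integrating over $\xi_t$ gives
\[
\PP(S\in\cA,\cE_{t,r})\lesssim|\cA|r^{-d}\,\PP\big(r/2\le\|\xi_t\|<r,\ \Sigma(2r)+\Sigma'(2r)+2r\ge R\big).
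\]
Fix an integer $p>d+\kappa$. The Markov and Cauchy--Schwarz inequalities and Lemma~\ref{lem:occ} yield
\[
\sum_t\PP(S\in\cA,\cE_{t,r})
\lesssim|\cA|r^{-d}\,\EE\big[U(r);\Sigma(2r)+\Sigma'(2r)+2r\ge R\big]
\lesssim|\cA|r^{-d-\kappa}\min\{1,(r/R)^p\}.
\]
Summing over $r\in2^{\mathbb Z}$ proves the lemma.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $R$ is large and $\cA\subset\{\|\omega\|\le R\}$ is a Borel set, then $\PP(S\in\cA)\gtrsim|\cA|R^{-d-\kappa}$.
\end{lemma}

\begin{proof}
Let $\tau=\inf\{t:\|\xi_t\|\ge R\}$ and $Z=\one\{\tau<\infty\}\sum_{t\le\tau}\|\xi_t\|$. By (c), $V_-(\xi_{t\wedge\tau})$ is a submartingale. It is bounded before $\tau$, and the chain is absorbed almost surely. Hence
\[
\EE Z^\kappa\gtrsim\EE[V_-(\xi_\tau);\tau<\infty]\ge\EE V_-(\xi_1)>0.
\]
For an integer $p>\kappa$, Lemmas~\ref{lem:step} and \ref{lem:occ} give
\[
\EE[\|\xi_\tau\|^p;\tau<\infty]\lesssim1+\EE\sum_tV_p(\xi_t)\one\{\|\xi_t\|<R\}\lesssim1+\EE\Sigma(R)^p\lesssim R^{p-\kappa}.
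\]
Thus $\EE Z^p\lesssim R^{p-\kappa}$, and $\EE[Z^\kappa;Z>\Lambda_1R]\lesssim\Lambda_1^{\kappa-p}$. For a large constant $\Lambda_1$ we conclude that
\[
\PP(\tau<\infty,\ Z\le\Lambda_1R)\gtrsim R^{-\kappa}.
\]
On this event $N_{\tau+1}=\|\xi_{\tau+1}\|/\|\zeta_{\tau+1}\|$ lies in $[R/\Lambda_2,\Lambda_2R]$ with conditional probability at least $1/2$, for a large constant $\Lambda_2$. This follows from the convergence in law in Lemma~\ref{lem:step}.

Condition on such a past and such an $N_{\tau+1}$, and put $\bv=\sum_{t\le\tau}\xi_t$. Let $\mathcal D=\{R\le\|\xi\|\le\Lambda_3R\}$, with $\Lambda_3$ chosen below. Let $S'$ be the sum of the future of an independent chain started at length $R$. On $\mathcal D$ the density of $\xi_{\tau+1}$ is $\gtrsim R^{-d}$. By (P3), the law of the remaining sum is then at least $\Lambda_3^{-m}$ times the law of $S'$. So the conditional probability of $S\in\cA$ is at least a constant times
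\begin{equation}\label{eq:low}
R^{-d}\int_\cA\PP(\omega-\bv-S'\in\mathcal D)\,d\omega .
\end{equation}
The first term of $S'$ has length at least $R$ with probability at least $c$, since $\PP(M>1)>0$. Its sign is independent of all the other terms. Hence $\PP(\|\omega-\bv-S'\|\ge R)\ge c/2$. On the other hand, (b) and Lemma~\ref{lem:occ} give, for $s\geq1$,
\[
\PP(\|S'\|>s^2R)\le\PP(\sup_t\|\xi'_t\|\ge sR)+\PP(\Sigma'(sR)>s^2R)\lesssim s^{-\kappa}+s^{-1}.
\]
Since $\|\omega-\bv\|\le(1+\Lambda_1)R$, the integrand in \eqref{eq:low} is at least $c/4$ when $\Lambda_3$ is large.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:kernel}(i)}
The density bounds are Lemmas~\ref{lem:upper} and \ref{lem:lower}. Let $k_*$ be the Mat\'ern kernel with spectral density $(1+\|\omega\|^2)^{-(d+\kappa)/2}$. Its RKHS is $H^{(d+\kappa)/2}(\RR^d)$, whose restriction to the sphere is $H^{(d-1+\kappa)/2}(\SS^{d-1})$ by the trace theorem. Let $k_{\rm low}$ be the part of \eqref{eq:k} with $\|S\|<1$. The two lemmas give
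\[
ck_*\preceq k\preceq\Lambda k_*+k_{\rm low}
\]
in the order of positive definite kernels. Every partial derivative of a function in the RKHS of $k_{\rm low}$ is bounded by the norm of the function. That space thus embeds continuously in every Sobolev space on the sphere, and the claim follows. \qed

\subsection{At and above the critical scale}

\paragraph{Proof of Theorem~\ref{thm:kernel}(ii)}
Let $X(\xi)=\ln(1+\|\xi\|)$, $X_t=X(\xi_t)$ and $D=QX-X$. Since $\EE\ln M=0$, Lemma~\ref{lem:step} gives $|D|\lesssim e^{-\eta X}I$. It also shows that the increments $\ln Y$ have uniformly exponential tails, and that $\PP(\ln Y\ge1)\ge c$ for large $X$.

The function $\phi_+(X)=X+\ln(1+X)$ is concave. At all points beyond $X+1$ it lies below its tangent at $X$ by at least $c(1+X)^{-2}$. The symmetric statement holds for the convex function $\phi_-(X)=X-\ln(1+X)$. Both have bounded derivatives. So for large $X$,
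\[
Q\phi_+\le\phi_+-c(1+X)^{-2},\qquad Q\phi_-\ge\phi_- .
\]
Lemma~\ref{lem:drift} now gives
\begin{equation}\label{eq:green}
\EE\sum_t(1+X_t)^{-2}I(\xi_t)<\infty .
\end{equation}
For $H\geq1$, let $\tau_H=\inf\{t:X_t\ge H\}$ and $P_H=\PP(\tau_H<\infty)$. Let $\bar\tau_H$ be the minimum of $\tau_H$ and the absorption time. By \eqref{eq:green}, $\EE\bar\tau_H\lesssim H^2$ and $\EE\sum_t|D(\xi_t)|<\infty$. Optional stopping and dominated convergence yield
\[
\EE[X_{\tau_H};\tau_H<\infty]=\EE X_1+\EE\sum_{t<\tau_H}D(\xi_t)\ \longrightarrow\ c_*:=\EE X_1+\EE\sum_tD(\xi_t).
\]
As in (c), $(\phi_-(X_t)-\Lambda)_+$ is a submartingale for large $\Lambda$. It is at most $X_t$, so $c_*\ge\EE(\phi_-(X_1)-\Lambda)_+>0$. The overshoot satisfies
\[
\EE[X_{\tau_H}-H;\tau_H<\infty]\le\sqrt HP_H+\EE(X_1-H)_++\EE\bar\tau_H\,\sup_\xi\EE_\xi(\ln Y-\sqrt H)_+=\sqrt HP_H+o(1).
\]
Therefore $HP_H\to c_*$. Since $\bar\tau_H$ is finite, $\PP(S=\infty)\le P_H\to0$.

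Fix $\epsilon\in(0,1/2)$. If $\tau_H=\infty$, then $\|S\|\le e^H\bar\tau_H$. Hence
\[
T(e^{(1+\epsilon)H})\le P_H+O(H^2e^{-\epsilon H}).
\]
If $\tau_H<\infty$, condition on everything except the direction of $\xi_{\tau_H}$. The inequality $\|S\|\le e^{(1-\epsilon)H}$ confines this direction to a cap of radius $O(e^{-\epsilon H})$. By (P1),
\[
T(e^{(1-\epsilon)H})\ge(1-o(1))P_H .
\]
Letting $H\to\infty$ and then $\epsilon\to0$ gives $T(R)\sim c_*/\ln R$.

Finally, with $r=\|\bx-\bx'\|$ we have $1-k/\bar k=\EE[1-\Omega(r\|S\|)]$. Split this at $\|S\|=r^{-1+\epsilon}$ and $\|S\|=r^{-1-\epsilon}$. By \eqref{eq:omega}, as $r\to0$ the three parts are $O(r^{2\epsilon})$, $O(\epsilon/\ln(1/r))$ and $(1+o(1))T(r^{-1-\epsilon})$. This gives the stated modulus of continuity. \qed

\paragraph{Proof of Theorem~\ref{thm:kernel}(iii)}
Since $\EE\ln M>0$, we have $\EE M^{-p}<1$ for some $p\in(0,\eta]$. By Lemma~\ref{lem:step}, $(1+\|\xi_t\|)^{-p}$ is a supermartingale until the chain enters a fixed ball. From any point outside the closed ball, the probability of ever entering it is thus less than one. As $\xi_1$ is unbounded, $\PP(S=\infty)>0$. By (P2), $\PP(S=\infty)<1$. \qed

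\section{Forward stability around the initialization}

Let $\cI=\{\Theta:\|\Theta-\Theta_0\|\le L^{-1/3}\}$. A perturbation in $\cI$ may depend on the whole initialization, and it can change some layers by order one. We show that it can do so only for a small fraction of the layers.

\begin{proposition}\label{pro:stab}
Uniformly in $\bx\in\SS^{d-1}$,
\[
\EE\sup_{\Theta\in\cI}\|\Phi(\bx;\Theta)-\Phi(\bx;\Theta_0)\|^2\lesssim
\begin{cases}L^{-c},&\gamma<\gamma_c,\\ 1/\ln L,&\gamma=\gamma_c.\end{cases}
\]
\end{proposition}

\begin{proof}
We may take $L$ large. Write $B_l,\bb_l,C_l$ for the initial weights, and put
\[
\theta_l=B_l\bz^{(l)}(\bx;\Theta_0)+\bb_l,\qquad F_l(\bv)=C_l\big(\sigma(\theta_l+B_l\bv)-\sigma(\theta_l)\big).
\]
The triple $(B_l,\theta_l\bmod2\pi,C_l)$ is independent of $\cF_l$ and has the law of $(B,\bb,C)$. In particular $J_l=F_l'(0)$ has the law of $J$.

\emph{Step 1: the reachable sets.} Let $\epsilon=L^{-1/4}$, let $\mathbb B$ be the closed unit ball, and define
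\[
\cK_1=\epsilon\mathbb B,\qquad\cK_{l+1}=F_l(\cK_l)+\epsilon\mathbb B,\qquad r_l=\max_{\bv\in\cK_l}\|\bv\|\ge\epsilon .
\]
Outside an event of probability $O(1/L)$, all $\|B_l\|$ and $\|C_l\|$ are at most $\ln L$. Then $\|\bz^{(l)}(\bx;\Theta)\|\lesssim\ln L$ on $\cI$, and the deviations $\bv_l=\bz^{(l)}(\bx;\Theta)-\bz^{(l)}(\bx;\Theta_0)$ satisfy
\[
\|\bg^{(l)}(\bx;\Theta)-\sigma(\theta_l+B_l\bv_l)\|+\|\bv_{l+1}-F_l(\bv_l)\|=O(L^{-1/3}\ln^2L)\le\epsilon .
\]
So $\bv_l\in\cK_l$ for every $\Theta\in\cI$. As $\sigma$ is bounded,
\[
\|\bg^{(l)}(\bx;\Theta)-\bg^{(l)}(\bx;\Theta_0)\|^2\lesssim(1+\|B_l\|)\min(1,r_l).
\]
Since $B_l$ is independent of $r_l$, it remains to bound $L^{-1}\sum_l\EE\min(1,r_l)$.

Let $h_l(\be)=\max_{\bv\in\cK_l}|\be\cdot\bv|$, and let $\hat\bv_l$ be the direction of a farthest point of $\cK_l$. Then
\begin{equation}\label{eq:support}
r_l|\be\cdot\hat\bv_l|\le h_l(\be)\le r_l\|\be\| .
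\end{equation}
For unit $\be$, Taylor's formula and the bound on $\sigma$ give
\begin{equation}\label{eq:rec}
h_{l+1}(\be)\le h_l(J_l^T\be)+\|C_l\|\|B_l\|^2r_l^2+\epsilon,\qquad r_{l+1}\le2\sqrt m\|C_l\|+\epsilon .
\end{equation}
Write $\langle\cdot\rangle$ for the average over $\be\in\SS^{d-1}$, and $\EE_l$ for expectation given $\cF_l$. As for products of isotropic matrices \cite{cn}, we use that $J_l^T\be$ is $M$ times an independent uniform direction.

\emph{Step 2: $\gamma<\gamma_c$.} Fix $0<a<\min(1,\kappa)$, and let $W_l=\langle h_l^a\rangle\asymp r_l^a$. By \eqref{eq:rec},
\[
\EE_lW_{l+1}\le(\EE M^a+\Lambda W_l)W_l+\epsilon^a .
\]
Choose $w>0$ with $\EE M^a+\Lambda w<1$. The second part of \eqref{eq:rec} gives $\EE_l\min(W_{l+1},w)\le(1-c)w+\epsilon^a$. Using the first bound when $W_l\le w$ and the second otherwise, we get
\[
\EE\min(W_{l+1},w)\le(1-c)\,\EE\min(W_l,w)+\epsilon^a .
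\]
Hence $\EE\min(1,r_l)\lesssim\epsilon^a$ for all $l$.

\emph{Step 3: $\gamma=\gamma_c$.} Let $X_l=-\langle\ln h_l\rangle$. By \eqref{eq:support}, $e^{-X_l}\le r_l\lesssim e^{-X_l}$. By \eqref{eq:rec}, $X_{l+1}\ge X_l+D-Z$, where
\[
D=-\langle\ln h_l(J_l^T\be)\rangle-X_l,\qquad
Z=\Big\langle\ln\Big(1+\frac{\|C_l\|\|B_l\|^2r_l+\epsilon/r_l}{|J_l^T\be\cdot\hat\bv_l|}\Big)\Big\rangle .
\]
Whatever the shape of $\cK_l$, we have $\EE_lD=-\EE\ln M=0$. The variable $|J_l^T\be\cdot\hat\bv_l|$ has a fixed law with a finite negative moment. Together with \eqref{eq:support}, which also gives $D\ge-\ln\|J_l\|-O(1)$, this shows that for a small $a>0$,
\begin{equation}\label{eq:DZ}
\EE_lD^2\lesssim1,\qquad\PP(D\ge1|\cF_l)\ge c,\qquad\EE_lZ^2\lesssim(r_l+\epsilon/r_l)^{2a}.
\end{equation}
Let $H=\frac12\ln(1/\epsilon)$, and let $X_*$ be a large constant. Define
\[
\psi(X)=\big(1+(X-X_*)_+^2\big)^{1/2},\qquad\phi(s)=\int_0^s(1-u/H)_+\,du,\qquad\Psi=\phi\circ\psi .
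\]
The function $\Psi$ is nondecreasing, with values in $[0,H/2]$. We claim that
\begin{equation}\label{eq:claim}
\EE_l\Psi(X_{l+1})-\Psi(X_l)\ge c\min(1,r_l)-O(1/H).
\end{equation}

If $X_l<X_*$, then $\Psi(X_l)$ is the minimum of $\Psi$. By the second part of \eqref{eq:rec}, $X_{l+1}\ge X_*+1$ with probability at least $c$. This proves \eqref{eq:claim} in this case.

If $X_l\ge X_*$, put $s=\psi(X_l)$ and $s'=\psi(X_l+D-Z)$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:DZ} gives $\EE_l(s'-s)^2\lesssim1$. Hence the left side of \eqref{eq:claim} is at least
\[
\phi'(s)\,\EE_l(s'-s)-O(1/H).
\]
When $s\ge H$, we have $\phi'(s)=0$ and $r_l\lesssim e^{-H}$, so \eqref{eq:claim} holds. When $s<H$, we have $\epsilon/r_l\lesssim\sqrt\epsilon$. The function $\psi$ is convex, with $\psi''=\psi^{-3}$ beyond $X_*$. So \eqref{eq:DZ} gives
\[
\EE_l(s'-s)\ge cs^{-3}-\Lambda e^{-aX_l}-O(\epsilon^{a/2}),
\]
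where $c$ and $\Lambda$ do not depend on $X_*$. As $s\le1+X_l-X_*$, we can fix $X_*$ so that the second term is at most half of the first. Finally $\phi'(s)s^{-3}\ge s^{-3}-1/H$ and $s^{-3}\gtrsim r_l$. This proves \eqref{eq:claim}.

Summing \eqref{eq:claim} over $l$ gives $L^{-1}\sum_l\EE\min(1,r_l)\lesssim1/H+H/L\lesssim1/\ln L$.
\end{proof}

\section{Optimization}

We now use the continuation argument of \cite{du,emww}, in a form that needs no upper bound on the gradient.

\paragraph{Proof of Theorem~\ref{thm:opt}}
Let $\rho_n$ be the empirical distribution of the inputs. We have
\[
\int\min(1,L^{-1}\|\bx-\bx_i\|^{-2})\,d\rho(\bx)\lesssim L^{-1/2}.
\]
By Lemma~\ref{lem:ergodic}, Proposition~\ref{pro:stab} and Markov's inequality, the following holds with the stated probability for both $\mu=\rho$ and $\mu=\rho_n$:
\[
\|k_L-k\|_{L^2(\mu\otimes\rho_n)}\le\beta,\qquad\sup_{\Theta\in\cI}\|\Phi(\cdot;\Theta)-\Phi(\cdot;\Theta_0)\|_{L^2(\mu)}\le\beta .
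\]
For the reference model we let only the $\ba^{(l)}$ vary in $\cI$, and the second bound is trivial. Since $\|\Phi\|\le1$, for all $\Theta,\Theta'\in\cI$,
\begin{equation}\label{eq:cross}
\|\Phi(\bx;\Theta)\cdot\Phi(\bx';\Theta')-k(\bx,\bx')\|_{L^2(\mu\otimes\rho_n)}\le3\beta .
\end{equation}
In particular the matrix $(\Phi(\bx_i;\Theta)\cdot\Phi(\bx_j;\Theta)/n)$ is within $3\beta\le\lambda_n/2$ of $K$ in Frobenius norm. So on $\cI$,
\[
\|\nabla\hR\|^2\ge\|\nabla_{\ba}\hR\|^2\ge mL\lambda_n\hR .
\]
This gives the exponential decay for as long as $\Theta_t\in\cI$. During that time the length of the path is at most
\[
\int\frac{-d\hR}{\sqrt{mL\lambda_n\hR}}\le\sqrt{\frac2{mL\lambda_n}}<L^{-1/3}.
\]
Hence $\Theta_t$ never leaves $\cI$, and it converges.

Now use the time $s=mLt$. Let $\hat e_i(s)=f(\bx_i;\Theta_s)-y_i$ and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$, so that $\int_0^\infty\|\hat\be\|_n\,ds\le2/\lambda_n$. Integrating the equation for the $\ba^{(l)}$ gives the exact formula
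\[
f(\bx;\Theta_s)=-\int_0^s\frac1n\sum_i\hat e_i(s')\,\Phi(\bx;\Theta_s)\cdot\Phi(\bx_i;\Theta_{s'})\,ds' .
\]
Put $\bw(s)=-\int_0^s\hat\be\,ds'$. By \eqref{eq:cross},
\begin{equation}\label{eq:near}
\Big\|f(\cdot;\Theta_s)-\frac1n\sum_iw_i(s)k(\cdot,\bx_i)\Big\|_{L^2(\mu)}\le\frac{6\beta}{\lambda_n}.
\end{equation}
With $\mu=\rho_n$ this says that $d\bw/ds=\by-K\bw$ up to an error of size $6\beta/\lambda_n$ in $\|\cdot\|_n$. Therefore $\|\bw-\hat\bw\|_n\le6\beta/\lambda_n^2$ for all $s$. Combining this with \eqref{eq:near} for $\mu=\rho$, and using $|k|\le1$ and $\lambda_n\le1$, completes the proof. \qed

\section{Generalization}

It remains to study $\hat f_\infty$. Multiplying $k$ by a constant does not change $\hat f_\infty$, so in the next two propositions we normalize $\bar k=1$. Put $h=n^{-1/(d-1)}$. A union bound gives $\PP(q_n<n^{-3})=O(1/n)$.

\subsection{Inconsistency below the critical scale}

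Given Theorem~\ref{thm:kernel}(i), the argument is that of \cite{rz,buchholz}.

\begin{proposition}\label{pro:bad}
If $\gamma<\gamma_c$, then $\lambda_n\gtrsim n^{-2}q_n^\kappa$, and $\PP(\cR(\hat f_\infty)\ge c)\ge c$ for large $n$.
\end{proposition}

\begin{proof}
Write $\hat f_\infty=\sum_iy_iu_i$, where $u_i$ is the minimum-norm function with $u_i(\bx_j)=\one\{i=j\}$. If no other input is within distance $r$ of $\bx_i$, comparison with a bump function gives $\|u_i\|_{\cH_k}^2\lesssim r^{-\kappa}$. Since $\tr(nK)^{-1}=\sum_i\|u_i\|_{\cH_k}^2$, the bound on $\lambda_n$ follows.

With $\vartheta=(d-1)/(d-1+\kappa)$, the Gagliardo--Nirenberg inequality gives
\[
1\le\|u_i\|_\infty\lesssim\|u_i\|_{L^2(\rho)}^{1-\vartheta}\|u_i\|_{\cH_k}^{\vartheta}.
\]
Thus $\|u_i\|_{L^2(\rho)}^2\gtrsim h^{d-1}=1/n$ if no other input is within distance $h$ of $\bx_i$. Each input has this property with probability at least $c$. So with probability at least $c/2$, at least $cn/2$ inputs have it. For such inputs,
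\[
\EE_\varepsilon\cR(\hat f_\infty)\ge\tfrac12\mathrm{Var}(\varepsilon_1)\sum_i\|u_i\|_{L^2(\rho)}^2\gtrsim1 .
\]
The noise is bounded and independent, so expanding the square gives $\EE_\varepsilon\cR^2\lesssim(\EE_\varepsilon\cR)^2$. The Paley--Zygmund inequality finishes the proof.
\end{proof}

\subsection{Implicit regularization at and above the critical scale}

As in \cite{bllt,haas,barzilai}, the high frequencies act as a ridge penalty.

\begin{proposition}\label{pro:good}
If $\gamma\ge\gamma_c$, then $\cR(\hat f_\infty)\to0$ in probability. Also $\lambda_n\gtrsim1/(n\ln n)$ when $q_n\ge n^{-3}$ and $n$ is large.
\end{proposition}

\begin{proof}
Let $\mu_n=T(1/h)$ and $R_\pm=h^{-1}(\ln n)^{\pm2}$. By Theorem~\ref{thm:kernel}(ii) and (iii),
\[
\mu_n\gtrsim1/\ln n,\qquad T(R_\pm)/\mu_n\to1,\qquad T(n^a)\asymp\mu_n\quad\text{for each fixed }a>0.
\]
Let $k_{>R}$ be the part of \eqref{eq:k} with $\|S\|>R$. It equals $T(R)$ on the diagonal, and by \eqref{eq:omega},
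\begin{equation}\label{eq:high}
|k_{>R}(\bx,\bx')|\lesssim T(R)\min\{1,(R\|\bx-\bx'\|)^{-(d-1)/2}\}.
\end{equation}
Add an independent sample $(\bx_0,y_0)$. Let $G=(k(\bx_i,\bx_j))_{0\le i,j\le n}$ and $A=\mu_nG^{-1}$. Let $\cE$ be the event that these $n+1$ inputs are $n^{-3}$-separated and that each has another within distance $\sqrt h$.

\emph{Step 1: on $\cE$, $\|A\|\lesssim1$ and $A_{jj}\gtrsim1$.} For $R=n^7$, the off-diagonal entries in \eqref{eq:high} are $O(n^{-2}T(R))$. By Gershgorin's theorem, $\lambda_{\min}(G)\ge T(n^7)/2\gtrsim\mu_n$. This uses only the separation, so it also gives the bound on $\lambda_n$. If $0<\|\bx_i-\bx_j\|\le\sqrt h$, then
\[
\frac1{(G^{-1})_{jj}}=\min_{\bv:\,v_j=1}\bv^TG\bv\le2\big(1-k(\bx_i,\bx_j)\big)\le4T(h^{-1/4})+\sqrt h\lesssim\mu_n .
\]

\emph{Step 2: $\EE[\|A-\mathrm{Id}\|_F^2;\cE]=o(n)$.} Write $G=G_1+G_2+G_3$ according to whether $\|S\|\le R_-$, $R_-<\|S\|\le R_+$ or $\|S\|>R_+$. Then $\tr G_2=o(n\mu_n)$. Integrating the square of \eqref{eq:high} gives
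\[
\EE\|G_3/\mu_n-\mathrm{Id}\|_F^2\le o(n)+O(n^2R_+^{-(d-1)}\ln R_+)=o(n).
\]
Partition the sphere into $O(n/\ln n)$ cells of diameter at most $h\ln n$. Let $P$ be the orthogonal projection onto the vectors whose entries sum to zero over each cell. Then $G_1-PG_1P$ has rank $o(n)$, and
\[
\tr(PG_1P)=\EE_S\big[\|P(e^{iS\cdot\bx_j})_j\|^2;\|S\|\le R_-\big]\le(n+1)(R_-h\ln n)^2=o(n\mu_n).
\]
So $G/\mu_n-\mathrm{Id}$ is the sum of a matrix of rank $o(n)$, a positive semidefinite matrix of trace $o(n)$, and a matrix whose squared Frobenius norm has mean $o(n)$. By Weyl's inequalities, the expected number of eigenvalues of $G/\mu_n$ outside any fixed neighborhood of $1$ is $o(n)$. Since $\|A\|\lesssim1$ on $\cE$, the claim follows.

\emph{Step 3: $\EE[\|A\bm f^*\|^2;\cE]=o(n)$, where $\bm f^*=(f^*(\bx_j))_j$.} Write $f^*=f_1+f_2$, with $f_1\in\cH_k$ and $\|f_2\|_{L^2(\rho)}$ as small as we like. On $\cE$,
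\[
\|A\bm f_1\|^2\le\|A\|\,\mu_n\,\bm f_1^TG^{-1}\bm f_1\lesssim\|f_1\|_{\cH_k}^2 .
\]
Also $\EE[\|A\bm f_2\|^2;\cE]\lesssim n\|f_2\|_{L^2(\rho)}^2$. This proves the claim.

\emph{Step 4: the risk.} Block inversion gives the leave-one-out formula $y_0-\hat f_\infty(\bx_0)=\sum_{i=0}^nA_{0i}y_i/A_{00}$. Hence
\[
f^*(\bx_0)-\hat f_\infty(\bx_0)=\frac1{A_{00}}\Big((A\bm f^*)_0+\sum_{i=1}^nA_{0i}\varepsilon_i\Big).
\]
The event $\cE$ is symmetric in the inputs. By exchangeability and Steps 1--3,
\[
\EE\big[(\hat f_\infty(\bx_0)-f^*(\bx_0))^2;\cE\big]\lesssim\frac1n\EE\big[\|A\bm f^*\|^2+\|A-\mathrm{Id}\|_F^2;\cE\big]\to0 .
\]
Let $\cE'$ be the event that $q_n\ge n^{-3}$ and that every point of the sphere has two training inputs within distance $\sqrt h$. A covering argument gives $\PP(\cE')\to1$. On $\cE'$, the event $\cE$ fails only for $\bx_0$ in a set of $\rho$-measure $O(n^{-2})$. Moreover, on $\cE'$,
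\[
\|\hat f_\infty\|_\infty^2\le\|\hat f_\infty\|_{\cH_k}^2\le1/\lambda_n\lesssim n\ln n .
\]
Therefore $\EE[\cR(\hat f_\infty);\cE']\to0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:gen}}
Condition on a training set with $q_n\ge n^{-3}$, and apply Theorem~\ref{thm:opt} with $\beta=\lambda_n^2/\ln n$. This is at most $\lambda_n/6$ for large $n$, since $\lambda_n\le1/n$. By the two propositions, $\beta^{-2}$ is bounded by a polynomial in $n$. For $\gamma\ge\gamma_c$ it is $O(n^4\ln^6n)$. Under each of the stated conditions on $L$, the failure probability therefore tends to zero, and
\[
\|f(\cdot;\Theta_\infty)-\hat f_\infty\|_{L^2(\rho)}\le12/\ln n .
\]
The conclusions follow from Propositions~\ref{pro:bad} and \ref{pro:good}. \qed

\section{Conclusion}

The reduction to a kernel method found in \cite{emww} persists when the layers are coupled at order one, all the way to the edge of chaos. The kernel, however, is no longer that of a single layer. Its smoothness is set by the fluctuations of the layer Jacobians, and at the critical scale it is rough enough to absorb label noise without early stopping.

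Several questions remain. Our proofs use a periodic activation with uniform biases, so they do not cover $\tanh$ or ReLU. They also leave out the feedback weights $\bm r^{(l)}$ of \cite{emww} and discrete step sizes. At $\gamma_c$ we need exponential depth when all the parameters are trained, and we do not know whether this is necessary. Above $\gamma_c$ we have treated only the reference model.

\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app}

We first couple $\nu\sim p_u$ with a uniform $\theta$ so that
\begin{equation}\label{eq:couple}
\EE(\nu-u\sigma'(\theta))^2\lesssim1+|u| .
\end{equation}
The construction is the windowed Fourier transform familiar from semiclassical analysis. Write $\|\cdot\|_2$ for the normalized $L^2$ norm on the circle, and let $w=(1+|u|)^{-1/2}$. Take a smooth periodic function $\chi$, supported in $[-w,w]$ modulo $2\pi$, with $\|\chi\|_2=1$ and $\|\chi'\|_2\lesssim1/w$. Given $\theta$, draw $\tilde\nu$ according to the squared moduli of the Fourier coefficients of $\chi(\cdot-\theta)e^{iu\sigma}$. By Parseval's identity,
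\[
\EE[(\tilde\nu-u\sigma'(\theta))^2|\theta]=\big\|(-i\partial-u\sigma'(\theta))\big(\chi(\cdot-\theta)e^{iu\sigma}\big)\big\|_2^2\lesssim w^{-2}+u^2w^2 .
\]
Averaging over $\theta$ gives $\PP(\tilde\nu=j)=\sum_{j'}|\hat\chi(j')|^2p_u(j-j')$. So $\tilde\nu$ has the law of $\nu$ plus an independent variable with second moment $\|\chi'\|_2^2$. Gluing these two couplings proves \eqref{eq:couple}. Parseval's identity also gives, for each positive integer $p$,
\[
\EE\nu^{2p}=\|\partial^pe^{iu\sigma}\|_2^2\lesssim(1+|u|)^{2p}.
\]
Hence each positive moment of $Y$ is bounded uniformly in $\xi$.

Put $R=1+\|\xi\|$. Apply \eqref{eq:couple} independently to each coordinate of $\bm u=C^T\xi$. The resulting angles are uniform and independent of $C$, and $B$ is independent of all these variables. We obtain a coupling with $\EE\|\xi_{t+1}-J^T\xi\|^2\lesssim R$, and so
\[
\EE(Y-M)^2\lesssim1/R .
\]
This gives the convergence in law. Next, $Y\ge1/R$ always, and for $1/R\le s\le1$,
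\[
\PP(Y\le s)\le\PP(M\le2s^{1/4})+\PP(|Y-M|\ge s^{1/4})\lesssim s^{c/4}+s^{1/2}.
\]
So there is $a\in(0,1/2]$ such that $\EE Y^{-4a}$ and $\EE M^{-4a}$ are uniformly bounded. We have
\[
|\ln Y-\ln M|\le\frac1a\Big(\frac{|Y-M|}{\min(Y,M)}\Big)^a ,
\]
and the Cauchy--Schwarz inequality gives $\EE|\ln Y-\ln M|^2\lesssim R^{-a}$. Finally, $|Y^p-M^p|\le|p|(Y^p+M^p)|\ln Y-\ln M|$. One more application of the Cauchy--Schwarz inequality proves the lemma with $\eta=a/2$. \qed

\end{document}
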